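\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmpl}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\PP}{\mathcal P^+}
\newcommand{\LP}{\mathcal L(\mathcal P)}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\Co}{co}
\DeclareMathOperator{\Span}{span}

\title{Necessary and Sufficient Conditions for the Existence and Uniqueness of Proper Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sublinear function on a cone of densities need not be the entropy of any proper scoring rule. We determine which functions are entropies when the cone comes from a complete function lattice, as it does for $L^r$-densities and for continuous densities. Two conditions on the function are necessary and sufficient: its directional derivatives are finite, and it obeys a dominated convergence theorem up to convex combinations. No monotonicity, continuity or interior point is assumed. For $r<\infty$, the second condition may be replaced by lower semicontinuity. We then prove that, at every point of the cone, the directional derivative of an entropy is a maximum of expected scores. It follows that the known sufficient condition for uniqueness is also necessary for uniqueness among regular scoring rules, and that every entropy satisfies it at almost every positive forecast. We apply the results to relative entropy from a convex model, to decision problems, and to smooth densities.
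\end{abstract}

\noindent\textbf{\textit{Keywords:}} proper scoring rule, entropy, subgradient, quasi-interior, vector lattice, Simons' inequality.

\section{Introduction}

The usual way to design a proper scoring rule is to choose a convex function of the forecast and to read the scores off its supporting hyperplanes. On an infinite sample space these hyperplanes may be missing, may not be given by functions of the outcome, or may be many. In this paper, we find exact conditions under which the construction succeeds and has a unique result.

\subsection{Definitions}

Throughout, $(\Omega,\mathcal A,\mu)$ is a $\sigma$-finite measure space, and functions that agree a.e.\ are identified. A \emph{prediction set} is a nonempty convex set $\cP$ of probability densities, and $\PP=\{\lambda p\,|\,\lambda>0,\ p\in\cP\}$ is its \emph{prediction cone}. We write $p\cdot f=\int pf\,d\mu$, with the convention that zero times infinity is zero. The space $\LP$ of \emph{$\cP$-integrable} functions consists of the real measurable $f$ with $p\cdot|f|<\infty$ for all $p\in\cP$.

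A 0-homogeneous map $S:\PP\to\LP$ is a \emph{proper scoring rule} if $p\cdot S(q)\le p\cdot S(p)$ for all $p,q\in\PP$. The function $\Phi(p)=p\cdot S(p)$ is then \emph{sublinear}, that is, convex and 1-homogeneous, and $f=S(q)$ satisfies
\begin{equation}\label{eq:sub}
p\cdot f\le\Phi(p)\quad\text{for all }p\in\PP,\qquad q\cdot f=\Phi(q).
\end{equation}
Any $f\in\LP$ satisfying \eqref{eq:sub} is a \emph{$\cP$-integrable subgradient} of $\Phi$ at $q$. A sublinear $\Phi:\PP\to\R$ comes from a proper scoring rule exactly when it has such a subgradient at every point \citep{HB}. In that case we call $\Phi$ an \emph{entropy}.

\citet{GR} also allow a false forecast to have expected score $-\infty$. Accordingly, a measurable $f:\Omega\to[-\infty,\infty)$ is a \emph{regular subgradient} at $q$ if its positive part $f_+$ lies in $\LP$ and \eqref{eq:sub} holds. Selections of regular subgradients are their \emph{regular} proper scoring rules.

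\subsection{Motivation and Scope of the Paper}

The characterisations of \citet{HB}, \citet{GR} and \citet{FK} describe scoring rules through subgradients, but do not say when subgradients exist. For finite $\Omega$ this is a matter of finite-dimensional convex analysis \citep{Rock,Wag}. For general $\Omega$, our starting point is the following result. Here $\Phi'_+(p,q)$ is the right derivative at $q$ along $p$, and $\cO(q)$ is the space of two-sided directions at $q$; see Section~\ref{sect:not}.

\begin{thm}[{\citealp[Theorems 3.1 and 3.2]{O15}}]\label{thm:O}
Let $\Phi:\PP\to\R$ be sublinear and let $q\in\PP$.
\begin{enumerate}[(a)]
\item A $\cP$-integrable subgradient at $q$ exists if and only if some $q^*\in\LP$ satisfies $p\cdot q^*\le\Phi'_+(p,q)$ on $\PP$, with equality at $q$.
\item If $\cO(q)$ has a trivial annihilator in $\LP$, and some $q^*\in\LP$ satisfies $p\cdot q^*=\Phi'_+(p,q)$ on $\PP$, then $q^*$ is the only $\cP$-integrable subgradient at $q$.
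\end{enumerate}
\end{thm}

To apply either part, one must already have the score $q^*$ in hand, and part (b) is only a sufficient condition. The same is true of the extension to convex domains in \citet{O18}, which also points out the difficulty of proving uniqueness almost everywhere in infinite dimensions. The survey of \citet{WZ} treats uniqueness under a differentiability assumption. The existence problem is raised again, for undominated families, by \citet{BZ}.

We solve both problems for \emph{lattice cones}. These include the cone of all densities, the cones of $L^r$-densities, and the cone on which \citet{O15} studies Shannon entropy. Theorem~\ref{thm:exist} characterises entropies by two conditions in which no candidate score appears. Theorem~\ref{thm:uniq} shows that the hypothesis of Theorem~\ref{thm:O}(b) is equivalent to uniqueness among regular subgradients, and that it follows from differentiability along a total family of directions. Theorem~\ref{thm:ae} gives uniqueness almost everywhere, also beyond lattice cones.

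The closest earlier results are descendants of James' weak compactness theorem. \citet{Ow}, extending \citet{JST} and \citet{Del}, considers a finite, monotone, weakly lower semicontinuous convex function on a solid space of random variables. Such a function has integrable subgradients everywhere if and only if it is continuous under dominated convergence. \citet{MW} treat continuous convex functions on open subsets of a dual space, and \citet{COP} treat attainment of suprema on open cones. An entropy, however, need not be monotone, and its domain typically has no interior. Indeed, the continuity criterion is false for entropies: Example~\ref{ex:disc} gives one that is unbounded along a dominated convergent sequence. We replace continuity by a condition on convex combinations. Its necessity rests on a variant of the inequality of \citet{Sim}.

Section~\ref{sect:not} introduces lattice cones and the two conditions. The results are stated in Section~\ref{sect:main} and applied in Section~\ref{sect:app}, and Section~\ref{sect:conc} describes what remains open. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:ex} gives examples that delimit the hypotheses.

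\section{Notation and Preliminaries}\label{sect:not}

Put $E=\Span\cP$, and let $E_+$ be the set of nonnegative elements of $E$. We write $\Co$ for the set of finite convex combinations, $u\wedge v$ for $\min(u,v)$, and $L^1(q)$ for $L^1(q\,d\mu)$. A set $H\subset E$ has a \emph{trivial annihilator} in a space of functions if zero is the only $f$ in that space with $h\cdot f=0$ for all $h\in H$.

For $q\in\PP$, the one-sided and two-sided directions at $q$ are
\[
\cD(q)=\{h\in E\,|\,q+th\in\PP\text{ for some }t>0\},\qquad \cO(q)=\cD(q)\cap-\cD(q).
\]
If $\Phi$ is sublinear, then
\[
\Phi'_+(h,q)=\lim_{t\downarrow0}\frac{\Phi(q+th)-\Phi(q)}{t}\in[-\infty,\infty)
\]
is sublinear in $h\in\cD(q)$ and finite on $\cO(q)$. It satisfies
\begin{equation}\label{eq:basic}
\Phi'_+(p,q)\le\Phi(p),\qquad \Phi'_+(h+tq,q)=\Phi'_+(h,q)+t\Phi(q)
\end{equation}
for $p\in\PP$, $h\in\cD(q)$ and $t\in\R$; see \citet[Section 2]{O15}. Applying \eqref{eq:sub} to $q+th$ shows that every regular subgradient $f$ at $q$ obeys
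\begin{equation}\label{eq:below}
h\cdot f\le\Phi'_+(h,q),\qquad h\in\cD(q).
\end{equation}
We call $\Phi$ \emph{differentiable at $q$ along} $h\in\cO(q)$ if $\Phi'_+(h,q)+\Phi'_+(-h,q)=0$. Equality then holds in \eqref{eq:below}.

\begin{defn}\label{defn:lat}
The cone $\PP$ is a \emph{lattice cone} if
\begin{enumerate}[(i)]
\item $E$ is dense in $L^1(\mu)$, and $|h|\in E$ whenever $h\in E$;
\item $E$ is complete in the topology of a sequence of norms $\rho_1\le\rho_2\le\cdots$, where $\rho_1(h)\ge\int|h|\,d\mu$, and $|h|\le|k|$ implies $\rho_j(h)\le\rho_j(k)$;
\item $\PP+E_+\subset\PP$.
\end{enumerate}
\end{defn}

For example, $\cP$ may consist of all densities in a weighted space $L^r$, $1\le r\le\infty$, of all densities on $\R^d$ with moments of every order, or of all continuous densities on a cube. One may also keep only the strictly positive densities in any of these classes.

\begin{lem}\label{lem:lat}
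Let $\PP$ be a lattice cone and $b\in\PP$.
\begin{enumerate}[(a)]
\item $\cO(b)$ consists of the $h\in E$ for which $\|h\|_b=\inf\{t>0\,|\,|h|\le tb\}$ is finite, and it is a Banach space in this norm.
\item For $u\in E_+$ and $A\in\mathcal A$, there are $v_n\in E$ with $0\le v_n\le u$ and $v_n\to u1_A$ a.e.
\item $\cO(b)$ is dense in $L^1(\{b>0\},\mu)$ and has a trivial annihilator in $L^1(b)$.
\end{enumerate}
\end{lem}

For $p_n,q\in\PP$, we say that $p_n\to q$ \emph{boundedly} if $p_n\to q$ a.e.\ and there are $a,b\in\PP$ with $a\le p_n\le b$ for all $n$.

\begin{defn}
A sublinear function $\Phi:\PP\to\R$ has \emph{finite slopes at $q$} if $\Phi'_+(p,q)>-\infty$ for all $p\in\PP$. It has the \emph{mixture property} if
\begin{equation}\label{eq:M}
\inf\big\{\Phi(p)\,\big|\,p\in\Co\{p_1,p_2,\dots\}\big\}\le\Phi(q)
\end{equation}
whenever $p_n\to q$ boundedly.
\end{defn}

The mixture property holds if $\Phi$ is upper semicontinuous along boundedly convergent sequences. It can therefore often be checked by the dominated convergence theorem.

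\section{Main Results}\label{sect:main}

We begin with existence.

\begin{thm}\label{thm:exist}
A sublinear function on a lattice cone is an entropy if and only if it has the mixture property and has finite slopes at every point.

Moreover, a sublinear function on such a cone with the mixture property has a $\cP$-integrable subgradient at a given point if and only if its slopes at that point are finite.
\end{thm}

Neither condition implies the other. The function $-\sqrt{p_1p_2}$ on a two-point space has the mixture property and an infinite slope, and Section~\ref{sect:dec} gives the opposite case.

Call $E$ \emph{order continuous} if every sequence in $E$ that tends to zero a.e., and is dominated by an element of $E$, tends to zero in $E$. This holds for all densities in a weighted $L^r$ with $r<\infty$. The criterion then takes the same form as in finite dimensions, although the cone may have no interior point.

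\begin{thm}\label{thm:Lr}
Let $\PP$ be a lattice cone with $E$ order continuous. A sublinear $\Phi:\PP\to\R$ is an entropy if and only if it is lower semicontinuous in the topology of $E$ and has finite slopes at every point. A lower semicontinuous $\Phi$ has a $\cP$-integrable subgradient at $q$ if and only if its slopes at $q$ are finite.
\end{thm}

The next result recovers the directional derivative from the scores. It holds at all points, including densities that vanish on part of $\Omega$, and in all directions of the cone.

\begin{thm}\label{thm:max}
Let $\Phi$ be a sublinear function with the mixture property on a lattice cone. Then $\Phi$ has a regular subgradient at every $q\in\PP$, and for all $p\in\PP$,
\[
\Phi'_+(p,q)=\max\{p\cdot f\,|\,f\text{ is a regular subgradient of $\Phi$ at }q\}.
\]
\end{thm}

Thus the mixture property alone produces a regular proper scoring rule. By Theorem~\ref{thm:exist}, the formula applies to every entropy on a lattice cone. This gives the converse of Theorem~\ref{thm:O}(b).

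\begin{thm}\label{thm:uniq}
Let $\Phi$ be an entropy on a lattice cone and let $q\in\PP$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\Phi$ has exactly one regular subgradient at $q$.
\item The hypotheses of Theorem~\ref{thm:O}(b) hold at $q$.
\item $q>0$ a.e., and $\Phi$ is differentiable at $q$ along each element of some set $H\subset\cO(q)$ that has a trivial annihilator in $L^1(q)$.
\end{enumerate}
For a given $q>0$, uniqueness within $\LP$ is equivalent to these statements for every entropy if and only if $L^1(q)=\LP$.
\end{thm}

The last assertion shows that regular subgradients are the right class for the converse. The two classes coincide when $\cO(q)=E$.

We now drop the lattice assumption. Take $q\in\PP$ and $h_1,h_2,\ldots\in E$ such that
\begin{equation}\label{eq:cube}
\sum_n|h_n|\le q/2,\qquad q_t:=q+\sum_nt_nh_n\in\PP\quad\text{for all }t\in[-1,1]^{\mathbb N}.
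\end{equation}
``Almost every $t$'' refers to independent uniform coordinates $t_n$.

\begin{thm}\label{thm:ae}
Let $\cP$ be any prediction set, assume \eqref{eq:cube}, and let $\Phi$ be any entropy.
\begin{enumerate}[(a)]
\item If $\{h_n\}$ has a trivial annihilator in $\LP$, then $\Phi$ has a unique $\cP$-integrable subgradient at $q_t$ for almost every $t$.
\item If $\PP$ is a lattice cone, $q>0$ a.e., and $\{h_n\}$ has a trivial annihilator in $L^1(q)$, then statements (a)--(c) of Theorem~\ref{thm:uniq} hold at $q_t$ for almost every $t$. When $L^1(\mu)$ is separable, such a sequence $(h_n)$ exists for every $q>0$ in a lattice cone.
\end{enumerate}
\end{thm}

The use of Fubini's theorem on cubes goes back to \citet{Aro}. What Theorem~\ref{thm:uniq} adds in (b) is that the derivative is almost surely given by a single score in \emph{all} directions of the cone.

For completeness, we record an exact pointwise test within $\LP$ that is valid on every prediction set. It is a routine duality statement in the spirit of \citet{Gale}, and unlike the criteria above it involves an unknown weight. For $0\le g\in\LP$, put
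\[
\psi_g(h)=\inf_{k\in\cD(q)}\big\{\Phi'_+(k,q)+|h-k|\cdot g\big\},\qquad h\in E.
\]

\begin{prop}\label{prop:gen}
A sublinear $\Phi$ has a $\cP$-integrable subgradient at $q$ if and only if $\psi_g(0)=0$ for some $g$. The subgradient is then unique as a functional on $E$ if and only if $\psi_g$ is linear for every such $g$.
\end{prop}

\section{Applications}\label{sect:app}

We consider three situations in which no formula for the score is given in advance.

\subsection{Shannon Entropy Relative to a Convex Model}

Fix $\alpha\ge d+1$. Following \citet{O15}, let $\PP$ consist of the continuous functions on $\R^d$ that lie between positive multiples of $(1+|x|)^{-\alpha}$ and $(1+|x|)^{-d-1}$. This is a lattice cone for a weighted supremum norm, and $\ln p\in\LP$ for all $p\in\PP$. Shannon entropy $\Psi(p)=p\cdot\ln\big(p/(p\cdot1)\big)$ has the logarithmic score as its subgradient and is differentiable along $\cO(q)$ at every $q$.

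Let $\mathcal M\subset\cP$ be an arbitrary nonempty convex set, and put
\[
\Phi(p)=\inf_{r\in\mathcal M}\int p\ln\frac{p}{(p\cdot1)\,r}\,dx=\Psi(p)+G(p),\qquad G(p)=\inf_{r\in\mathcal M}(-p\cdot\ln r).
\]
By joint convexity of relative entropy, $\Phi$ is sublinear. It is nonnegative, so $G$ is finite, concave and 1-homogeneous. Each integral under the infimum is continuous along boundedly convergent sequences. Hence $\Phi$ is upper semicontinuous along them and has the mixture property. Superadditivity of $G$ gives
\[
\Phi'_+(p,q)\ge\Psi'_+(p,q)+G(p)>-\infty.
\]
By Theorem~\ref{thm:exist}, $\Phi$ is an entropy. For $h\in\cO(q)$, concavity of $G$ gives
\[
0\le\Phi'_+(h,q)+\Phi'_+(-h,q)\le\Psi'_+(h,q)+\Psi'_+(-h,q)=0.
\]
By Theorem~\ref{thm:uniq}, $\Phi$ has exactly one regular proper scoring rule, and that rule is $\cP$-integrable. No closedness or compactness of $\mathcal M$ was needed. The minimisation problem itself is that of the reverse information projection, which \citet{Li} and \citet{LRR} study by direct methods.

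\subsection{Decision Problems}\label{sect:dec}

Let a family of payoffs $u_a\in\LP$ have a finite value function $\Phi(p)=\sup_ap\cdot u_a$. On the cone of densities in $L^r$, $r<\infty$, this function is lower semicontinuous. By Theorem~\ref{thm:Lr}, it is an entropy exactly when its slopes are finite, whether or not optimal actions exist. In contrast with the treatment of quadratic entropy in \citet{O15}, no extension to signed densities is required.

For continuous or bounded densities on $[0,1]$, finite slopes do not suffice. The value function $\Phi(p)=\operatorname{ess\,sup}p$ has nonnegative slopes. However, $p_n(x)=1+(1-nx)_+$ converges boundedly to $1$, and $\Phi=2$ on $\Co\{p_n\}$. So $\Phi$ is not an entropy, as \citet{O15} shows by a direct argument for continuous densities.

The criterion gives more: \emph{$\Phi+\Psi$ is not an entropy for any entropy $\Psi$}. Indeed, the subgradient of $\Psi$ at $1$ shows that $\Psi\ge\Psi(1)-1/2$ on $\Co\{p_n\,|\,n\ge N\}$ for large $N$. Hence $\Phi+\Psi$ also violates \eqref{eq:M}.

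\subsection{Smooth Densities and Hyv\"arinen Entropy}\label{sect:hyv}

Fix $k\ge2$. Let $\PP$ consist of the positive $C^2$ functions on $\R$ such that, for some $C$,
\[
|p'|+|p''|\le C(1+|x|)^kp,\qquad p\le C(1+|x|)^{-2-k^2}.
\]
This is not a lattice cone, but Theorem~\ref{thm:ae}(a) applies at every $q$. Let $h_n$ run through smooth mollifiers with rational centres and radii, scaled so that $|h_n|+|h_n'|+|h_n''|\le2^{-n-1}q$. Then \eqref{eq:cube} holds. The annihilator is trivial by Lebesgue's differentiation theorem, since $\LP\subset L^1_{\rm loc}$. Therefore every entropy on this cone determines its scoring rule at almost every $q_t$.

Theorem~\ref{thm:exist} does not extend to this cone. The function $\Phi(p)=\int(p')^2/p\,dx$ is the entropy of the Hyv\"arinen score \citep{O15}, and
\[
\Phi(p)\ge\int_0^1(2p'-p)\,dx=2p(1)-2p(0)-\int_0^1p\,dx.
\]
Take a smooth $0\le\chi\le1$ supported in $[-1,1]$ with $\chi(0)=1$. For $K>0$ and $n\ge2$, the functions $p_n(x)=q(x)+K\chi(n(x-1))$ converge boundedly to $q$. On their convex hull, $\Phi\ge K+c$, with $c$ independent of $K$. So \eqref{eq:M} fails for large $K$. Example~\ref{ex:kink} shows that Theorem~\ref{thm:uniq} does not extend to this cone either.

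\section{Conclusion}\label{sect:conc}

On a lattice cone, a proper scoring rule can fail to exist for only two reasons. Either the function has an infinite slope, or it responds to vanishing perturbations in a way that averaging cannot remove. When a rule exists, it is unique among regular rules exactly at the positive forecasts where the entropy is differentiable. Two cases are not settled here. For cones of smooth densities we have Theorem~\ref{thm:ae} and Proposition~\ref{prop:gen}, but no existence criterion in terms of the function alone. Undominated families lie outside our framework.

\appendix

\section{Proofs}\label{app:proofs}

Whenever $q$ is fixed, we abbreviate $\Phi'_+(\cdot,q)$ to $\psi$. A linear functional $\ell$ on a function lattice $F$ is \emph{order bounded} if it is bounded on $\{h\in F\,|\,|h|\le u\}$ for each $u\in F_+$.

\begin{proof}[Proof of Lemma~\ref{lem:lat}]
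(a) If $b\pm\epsilon h\ge0$, then $|h|\le b/\epsilon$. Conversely, if $|h|\le tb$, then $b\pm h/(2t)\ge b/2$, and these functions lie in $\PP$ by (iii). If $\sum\|h_n\|_b<\infty$, then $\sum\rho_j(h_n)<\infty$ for all $j$. So $\sum h_n$ converges in $E$, and hence in $L^1(\mu)$, to its pointwise sum. The tails tend to zero in $\|\cdot\|_b$, which proves completeness.

(b) Choose $w_n\in E$ converging to $u1_A$ in $L^1(\mu)$ and a.e., and put $v_n=(w_n)_+\wedge u$.

(c) Let $0\le w\in L^1(\mu)$ vanish off $\{b>0\}$, and let $w_k\to w$ with $w_k\in E$. Then $(w_k)_+\wedge nb\to w\wedge nb$ as $k\to\infty$, and $w\wedge nb\to w$ as $n\to\infty$. This proves density. If $f\in L^1(b)$ annihilates $\cO(b)$, then (b), with $u=b$ and $A=\{\pm f>0\}$, gives $b\cdot|f|=0$.
\end{proof}

The next lemma is a variant of the inequality of \citet{Sim}. The version for unbounded families in \citet{ORG} has countable convex combinations in its conclusion. We need finite ones, and $\Phi$ need not be continuous, so we give a direct proof.

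\begin{lem}\label{lem:key}
Let $\Phi$ be an entropy on any prediction cone, and let $q,p_1,p_2,\ldots\in\PP$. Suppose that $p_n\cdot f\to q\cdot f$ for all $f\in\LP$, and that every countable convex combination of $q,p_1,p_2,\dots$ lies in $\PP$. Then \eqref{eq:M} holds.
\end{lem}

\begin{proof}
Let $S$ be a proper scoring rule with entropy $\Phi$, and put $h_n=p_n-q$. Suppose that the infimum in \eqref{eq:M} equals $\Phi(q)+2\delta$ with $\delta>0$. We construct indices $n_1<n_2<\cdots$ and numbers $t_k>0$, with $T_k=t_1+\dots+t_k<1$, such that $x_k=q+\sum_{j\le k}t_jh_{n_j}$ satisfies
\begin{gather}
\Phi(x_k)-\delta T_k=\Phi(q)+(1-2^{-k})\delta,\label{eq:k1}\\
|h_{n_k}\cdot S(x_i)|\le2^{-k}\qquad\text{for }0\le i<k.\label{eq:k2}
\end{gather}
Start with $x_0=q$ and $T_0=0$. Given $x_{k-1}$, choose $n_k$ so large that \eqref{eq:k2} holds, and consider
\[
\gamma(t)=\Phi(x_{k-1}+th_{n_k})-\delta(T_{k-1}+t),\qquad 0\le t\le1-T_{k-1}.
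\]
This is a finite supremum of affine functions on a compact interval, in the sense that its values are finite. It is thus convex and lower semicontinuous, and hence continuous. We have $\gamma(0)=\Phi(q)+(1-2^{1-k})\delta$. At the right endpoint the argument of $\Phi$ lies in $\Co\{p_n\}$, so $\gamma\ge\Phi(q)+\delta$ there. The intermediate value theorem gives an interior point $t_k$ satisfying \eqref{eq:k1}.

Let $T=\lim T_k$ and $x=(1-T)q+\sum_jt_jp_{n_j}\in\PP$. For $f\in\LP$ we have $x\cdot|f|<\infty$. We may therefore integrate term by term to get
\[
(x-x_k)\cdot f=\sum_{j>k}t_j\,h_{n_j}\cdot f.
\]
With $f=S(x_k)$, propriety and \eqref{eq:k2} give $\Phi(x)\ge x\cdot S(x_k)\ge\Phi(x_k)-2^{-k}$. Letting $k\to\infty$ and using \eqref{eq:k1}, we obtain $\Phi(x)\ge\Phi(q)+\delta+\delta T$. A second use of \eqref{eq:k1}, followed by propriety at $x$, now yields
\[
\delta(T-T_k)\le\Phi(x)-\Phi(x_k)\le(x-x_k)\cdot S(x)\le(T-T_k)\sup_{j>k}|h_{n_j}\cdot S(x)|.
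\]
Since $T>T_k$, the supremum is at least $\delta$ for every $k$. This contradicts $h_n\cdot S(x)\to0$.
\end{proof}

We also need a form of the decomposition of \citet{YH}.

\begin{lem}\label{lem:YH}
Let $F$ be a dense subspace of $L^1(\mu)$ that is closed under taking absolute values, and let $\ell$ be an order bounded linear functional on $F$. There is a real measurable $f$ with the following property. For each $u\in F_+$ we have $u\cdot|f|<\infty$, and there are $u_n\in F$ with
\[
0\le u_n\le u,\qquad u_n\to u\ \text{a.e.},\qquad \ell(u_n)\to u\cdot f.
\]
\end{lem}

\begin{proof}
By the Riesz--Kantorovich theorem \citep[Theorem 1.18]{AB}, $\ell=m-m'$ with $m,m'$ positive, and
\[
m_k(u)=\inf\Big\{m(v)+k\int(u-v)\,d\mu\ \Big|\ v\in F,\ 0\le v\le u\Big\},\qquad u\in F_+,
\]
defines a positive linear functional. As $m_k(u)\le k\int u\,d\mu$, it is represented by some $g_k\in L^\infty(\mu)$. Since $F_+$ is dense in the positive cone of $L^1(\mu)$, we have $0\le g_k\le g_{k+1}$. The limit $g$ satisfies $u\cdot g\le m(u)$ on $F_+$, and density of $F$ shows that $g<\infty$ a.e. Thus $m_s(v)=m(v)-v\cdot g$ is a positive functional.

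Fix $u\in F_+$, and choose $0\le v_k\le u$ in $F$ with
\[
m(v_k)+k\int(u-v_k)\,d\mu\le u\cdot g+1/k.
\]
Then $v_k\to u$ in $L^1(\mu)$, so $v_k\cdot g\to u\cdot g$ by dominated convergence. Consequently $m_s(v_k)\to0$. Construct $g'$, $m_s'$ and $v_k'$ from $m'$ in the same way. Put $f=g-g'$ and $u_k=v_k\wedge v_k'$. Then $u_k\to u$ in $L^1(\mu)$, and
\[
\ell(u_k)=u_k\cdot f+m_s(u_k)-m_s'(u_k)\to u\cdot f.
\]
Finally, pass to an a.e.\ convergent subsequence.
\end{proof}

In the next three lemmas, $\Phi$ is a sublinear function on a lattice cone.

\begin{lem}\label{lem:minor}
Suppose that $\Phi$ has the mixture property. Let $F$ be $E$ or $\cO(b)$ for some $b\in\PP$, and let $\ell$ be linear on $F$ with $\ell\le\Phi$ on $F\cap\PP$. Then
\begin{equation}\label{eq:limsup}
\limsup_n\ell(p_n)\le\Phi(p)
\end{equation}
whenever $p_n\in F$ and $p_n\to p$ boundedly. Moreover, $\ell$ is order bounded.
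\end{lem}

\begin{proof}
If $\ell(p_n)\ge c>\Phi(p)$ along a subsequence, then $\Phi\ge c$ on the convex hull of that subsequence, contrary to \eqref{eq:M}. If $\ell$ is not order bounded, there are $r\in F\cap\PP$ and $h_n\in F$ with $|h_n|\le r$ and $\ell(h_n)\ge n^2$. The sequence $r+h_n/(2n)$ then violates \eqref{eq:limsup}.
\end{proof}

\begin{lem}\label{lem:local}
Let $q,b\in\PP$ with $q\le b$ and $\psi(b)>-\infty$. There is a linear functional $\ell_b$ on $\cO(b)$ with $\ell_b\le\psi$ on $\cD(q)\cap\cO(b)$ and $\ell_b(b)=\psi(b)$. It satisfies $\ell_b\le\Phi$ on $\PP\cap\cO(b)$ and $\ell_b(q)=\Phi(q)$.
\end{lem}

\begin{proof}
The convex cone $K=\cD(q)\cap\cO(b)$ contains every nonnegative element of $\cO(b)$. So $b$ is an algebraically interior point of $K$ in $\cO(b)$. For $k\in K$ and large $t$, we have $tb-k\in K$ and $t\psi(b)\le\psi(k)+\psi(tb-k)$. Hence $\psi$ is finite on $K$.

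By the Hahn--Banach theorem, a finite convex function has a linear subgradient at an algebraically interior point. Thus there is a linear $\ell_b$ with $\ell_b(k-b)\le\psi(k)-\psi(b)$ on $K$. Taking $k=0$ and $k=2b$ gives $\ell_b(b)=\psi(b)$, and so $\ell_b\le\psi$ on $K$. The last two claims follow from \eqref{eq:basic}, since $\pm q\in K$.
\end{proof}

\begin{lem}\label{lem:global}
Suppose that $\Phi$ has finite slopes at $q$, and that $\ell_b$ is order bounded for every $b\in\PP$ with $b\ge q$. Then there is an order bounded linear functional $\ell$ on $E$ with $\ell\le\Phi$ on $\PP$ and $\ell(q)=\Phi(q)$.
\end{lem}

\begin{proof}
By \eqref{eq:basic}, $\psi$ is finite on $\cD(q)\supset E_+$. We claim that $\psi\ge-4^j\rho_j$ on $E_+$ for some $j$. Otherwise there are $u_j\in E_+$ with $\rho_j(u_j)=2^{-j}$ and $\psi(u_j)<-2^j$. The series $b=q+\sum_ju_j$ converges in $E$. We have $0\le u_j\le b$ and $\ell_b(u_j)\le\psi(u_j)\to-\infty$, which is impossible for an order bounded $\ell_b$.

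Fix such a $j$, put $\rho=4^j\rho_j$, and define
\[
\pi(h)=\inf\{\psi(h+u)+\rho(u)\,|\,u\in E_+,\ h+u\in\cD(q)\},\qquad h\in E.
\]
The choice $u=|h|$ shows that $\pi(h)<\infty$. The function $\pi$ is sublinear, and $\pi(0)=0$ by the claim. Since $0\le\pi(h)+\pi(-h)$, it is real-valued. The Hahn--Banach theorem gives a linear $\ell\le\pi$ on $E$.

We have $\ell\le\psi$ on $\cD(q)$, so \eqref{eq:basic} gives $\ell\le\Phi$ on $\PP$ and $\ell(q)=\Phi(q)$. Also $\ell(-u)\le\rho(u)$ for $u\in E_+$. If $0\le v\le u$, applying this to $v$ and $u-v$ gives
\[
-\rho(u)\le\ell(v)\le\ell(u)+\rho(u).
\]
Hence $\ell$ is order bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By \eqref{eq:below}, the slopes are finite at any point with a $\cP$-integrable subgradient. Let $\Phi$ be an entropy, and let $p_n\to q$ boundedly with bounds $a$ and $b$. Dominated convergence gives $p_n\cdot f\to q\cdot f$ for all $f\in\LP$. A countable convex combination of $q,p_1,p_2,\dots$ lies in $\cO(b)$ by Lemma~\ref{lem:lat}(a). It dominates $a$, so it lies in $\PP$. Lemma~\ref{lem:key} gives the mixture property.

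Conversely, let $\Phi$ have the mixture property and finite slopes at $q$. Each $\ell_b$ is order bounded by Lemma~\ref{lem:minor}. Take $\ell$ from Lemma~\ref{lem:global}, and let $f\in\LP$ be the function given by Lemma~\ref{lem:YH} with $F=E$.

For $p\in\PP$, choose $0\le u_n\le p$ with $u_n\to p$ a.e.\ and $\ell(u_n)\to p\cdot f$. Then $u_n+q\to p+q$ boundedly, and \eqref{eq:limsup} gives
\[
p\cdot f+\Phi(q)\le\Phi(p+q)\le\Phi(p)+\Phi(q).
\]
So $p\cdot f\le\Phi(p)$. When $p=q$, the sequence $2q-u_n$ converges boundedly to $q$, and \eqref{eq:limsup} gives $2\Phi(q)-q\cdot f\le\Phi(q)$. Hence $q\cdot f=\Phi(q)$, and $f$ satisfies \eqref{eq:sub}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lr}]
Every order bounded functional $\ell$ on $E$ is continuous. Otherwise there would be $h_j$ with $\rho_j(h_j)\le2^{-j}$ and $|\ell(h_j)|\ge j$, all dominated by $\sum_j|h_j|\in E$. In particular, the elements of $\LP$ act continuously on $E$. An entropy is a supremum of such functionals and is therefore lower semicontinuous. Finite slopes are necessary by \eqref{eq:below}.

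Conversely, let $\Phi$ be lower semicontinuous with finite slopes at $q$, and let $b\ge q$. The function $h\mapsto\Phi(b+h)$ is finite, convex and lower semicontinuous on the open unit ball of the Banach space $\cO(b)$. It is therefore continuous there, by the standard Baire category argument \citep[Chapter 4]{BV}. Since $\ell_b(h)\le\Phi(b+h)-\ell_b(b)$, the functional $\ell_b$ is bounded in the norm $\|\cdot\|_b$, that is, order bounded.

Take $\ell$ from Lemma~\ref{lem:global} and $f$ from Lemma~\ref{lem:YH}. By order continuity, the sequence $u_n$ in the latter lemma converges to $u$ in $E$. Hence $\ell(u)=u\cdot f$ for all $u\in E_+$, and $f$ is a $\cP$-integrable subgradient at $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
It suffices to find, for each $p\in\PP$ with $\psi(p)>-\infty$, a regular subgradient $f$ with $p\cdot f=\psi(p)$. Indeed, the case $p=q$ then gives existence, and \eqref{eq:below} gives the rest of the formula, including the case $\psi(p)=-\infty$.

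Put $b=p+q$, $F=\cO(b)$ and $\ell=\ell_b$. By Lemma~\ref{lem:minor}, $\ell$ is order bounded. By Lemma~\ref{lem:lat}(c), we may apply Lemma~\ref{lem:YH} on the set $\{b>0\}$. Let $f$ be the resulting function, extended by $-\infty$ on $\{b=0\}$.

We first show that $f$ represents $\ell$ on $F$. Let $u\in F$ with $0\le u\le b/2$, take $u_n$ from Lemma~\ref{lem:YH}, and put $h_n=u_n-u$. For $t>0$, both sequences $q+t(b\pm h_n)$ converge boundedly to $q+tb$. So \eqref{eq:limsup} gives
\[
\limsup_n\big(\pm\ell(h_n)\big)\le\frac{\Phi(q+tb)-\Phi(q)}{t}-\psi(b).
\]
Letting $t\downarrow0$, we get $\ell(h_n)\to0$, and so $\ell(u)=u\cdot f$. Such $u$ span $F$. In particular, $q\cdot f=\Phi(q)$ and $p\cdot f=\psi(b)-\Phi(q)=\psi(p)$.

Now let $r\in\PP$ and $r_n=r\wedge nb\in F$. Suppose that $r\cdot f_+=\infty$. Then $r_n\cdot f_+\to\infty$. Lemma~\ref{lem:lat}(b), with $A=\{f>0\}$, provides $v_n\in F$ with $0\le v_n\le r$ and $\ell(v_n)\ge n^2$. The sequence $q+v_n/n$ then violates \eqref{eq:limsup}. Hence $f_+\in\LP$.

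It remains to prove that $r\cdot f\le\Phi(r)$. If $r$ gives positive mass to $\{b=0\}$, then $r\cdot f=-\infty$. Otherwise $r_n+q\to r+q$ boundedly, and $\ell(r_n)\to r\cdot f$ by monotone convergence applied to the positive and negative parts of $f$. By \eqref{eq:limsup},
\[
r\cdot f+\Phi(q)\le\Phi(r+q)\le\Phi(r)+\Phi(q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniq}]
Let $q^*$ be a $\cP$-integrable subgradient at $q$, and let $Z=\{q=0\}$.

(a)$\Rightarrow$(b). The function $q^*-1_Z$ is also a subgradient, so $\mu(Z)=0$. By Lemma~\ref{lem:lat}(c), $\cO(q)$ has a trivial annihilator in $L^1(q)\supset\LP$. Theorems~\ref{thm:exist} and~\ref{thm:max} give $\psi(p)=p\cdot q^*$ for all $p\in\PP$.

(b)$\Rightarrow$(c). Since $1_Z$ annihilates $\cO(q)$, we have $\mu(Z)=0$. By \eqref{eq:basic}, $\psi$ is linear on $\cO(q)$. Take $H=\cO(q)$ and use Lemma~\ref{lem:lat}(c).

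(c)$\Rightarrow$(a). Regular subgradients at $q$ lie in $L^1(q)$. By \eqref{eq:below} they all agree on $H$, so they coincide.

Finally, let $q>0$. If $L^1(q)=\LP$, every regular subgradient at $q$ is $\cP$-integrable, and the two notions of uniqueness agree. Otherwise Example~\ref{ex:kink} gives an entropy that has a unique $\cP$-integrable subgradient at $q$ and violates (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Let $S$ be a proper scoring rule with entropy $\Phi$. By \eqref{eq:cube}, each map $t\mapsto q_t\cdot S(r)$ is continuous in the product topology. Their supremum over $r\in\PP$ is $\phi(t)=\Phi(q_t)$, which is thus convex and Borel measurable.

Let $N_n$ be the set of $t$ for which either $|t_n|=1$ or the one-sided partial derivatives of $\phi$ in $t_n$ differ. This is a Borel set. By convexity, it meets each line in the $n$th coordinate direction in a countable set, so it is null by Fubini's theorem. For $t\notin\bigcup_nN_n$, the function $\Phi$ is differentiable at $q_t$ along every $h_n$. By \eqref{eq:below}, all subgradients at $q_t$ then agree on $\{h_n\}$, which proves (a).

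In case (b), we have $q/2\le q_t\le3q/2$, and so $L^1(q_t)=L^1(q)$. Hence statement (c) of Theorem~\ref{thm:uniq} holds at these $q_t$.

If $L^1(\mu)$ is separable, so is $L^1(q)$. By Lemma~\ref{lem:lat}(c), the open sets $\{f\,|\,h\cdot f\ne0\}$, $h\in\cO(q)$, cover $L^1(q)\setminus\{0\}$. Choose a countable subcover, and rescale the corresponding $h_n$ so that $|h_n|\le2^{-n-1}q$. Then \eqref{eq:cube} follows from Lemma~\ref{lem:lat}(a) and Definition~\ref{defn:lat}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
We always have $\psi_g(h)\le|h|\cdot g$. A linear $\ell$ satisfies $\ell\le\psi_g$ exactly when $\ell\le\psi$ on $\cD(q)$ and $|\ell(h)|\le|h|\cdot g$ on $E$. By the Hahn--Banach theorem in $L^1(\mu)$, applied on the subspace $\{hg\,|\,h\in E\}$, the second condition means that $\ell$ is represented by some $f$ with $|f|\le g$. The linear minorants of $\psi_g$ are therefore precisely the subgradients dominated by $g$.

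If such a minorant exists, then $\psi_g(0)=0$. If $\psi_g(0)=0$, then $\psi_g$ is real-valued and sublinear. It then has a linear minorant, which is unique exactly when $\psi_g$ is linear. Since any two $\cP$-integrable subgradients are dominated by a common $g$, both claims follow.
\end{proof}

\section{Some Additional Facts}\label{app:ex}

Our first example shows that uniqueness can hold without differentiability.

\begin{exmpl}\label{ex:kink}
Fix $q\in\cP$, and let $f_n\in\LP$ satisfy $q\cdot f_n=0$. Suppose that for each $h\in\PP\cup\cO(q)$ the limit $\ell(h)=\lim_nh\cdot f_n$ exists in $[-\infty,\infty)$, and that
\begin{equation}\label{eq:rate}
h\cdot f_n\ge\ell(h)-C_h4^{-n}.
\end{equation}
On $\cO(q)$, the functional $\ell$ is then finite and linear, and the estimate is two-sided. Put $N(h)=\int|h-(h\cdot1)q|\,d\mu$ and
\[
\tau_n(p)=p\cdot f_n+2^{-n}N(p)-4^{-n}p\cdot1,\qquad \Phi(p)=\max\Big\{0,\sup_n\tau_n(p)\Big\}.
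\]
The function $N$ has the bounded subgradient $s-q\cdot s$ at $p$, where $s$ is the sign of $p-(p\cdot1)q$. So each $\tau_n$ is an entropy. If $N(p)>0$, then $\tau_n(p)\to\ell(p)$, and $\tau_n(p)>\ell(p)$ for large $n$ by \eqref{eq:rate}. The supremum is therefore attained, and a subgradient of the largest term, or zero, is a subgradient of $\Phi$ at $p$. If $N(p)=0$, then all $\tau_n(p)$ are negative and zero is a subgradient. Hence $\Phi$ is an entropy.

For $h\in\cO(q)$ and all small $t>0$, uniformly in $n$,
\[
\tau_n(q+th)\le t\ell(h)+2^{-n}tN(h)-\tfrac124^{-n}\le t\ell(h)+\tfrac12t^2N(h)^2,
\]
while $\tau_n(q+th)\to t\ell(h)$ as $n\to\infty$. Thus $\Phi'_+(h,q)=\max\{0,\ell(h)\}$. So $\Phi$ is not differentiable at $q$ unless $\ell$ vanishes on $\cO(q)$. Moreover, every regular subgradient at $q$ agrees on $\cO(q)$ with $\theta\ell$ for some $\theta\in[0,1]$. We use this in two ways.

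First, let $\PP$ be a lattice cone, let $q>0$, and let $0\le g\in L^1(q)\setminus\LP$. Choose $m_n\uparrow\infty$ so that $g_n=g\wedge m_n$ satisfies $q\cdot(g-g_n)\le4^{-n}$. Put $f_n=q\cdot g_n-g_n$ and $f=q\cdot g-g$. Then $f_n-f\ge-4^{-n}$ and $q\cdot|f_n-f|\le2\cdot4^{-n}$, so \eqref{eq:rate} holds with $\ell(h)=h\cdot f$. By Lemma~\ref{lem:lat}(c), $\ell$ is nonzero on $\cO(q)$, and every regular subgradient at $q$ has the form $\theta f$. Only $\theta=0$ gives an element of $\LP$.

Second, take the cone of Section~\ref{sect:hyv}. Let $\eta_n$ be the uniform density on $[-4^{-n},4^{-n}]$, and put $f_n=\eta_n-q\cdot\eta_n$. Then \eqref{eq:rate} holds with $\ell(h)=h(0)-q(0)(h\cdot1)$. No locally integrable function represents a nonzero multiple of $\ell$ on test functions. So zero is the only regular subgradient at $q$, although $\Phi$ is not differentiable there.
\end{exmpl}

The convex hull in \eqref{eq:M} cannot be omitted, even for the cone of all densities.

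\begin{exmpl}\label{ex:disc}
Let $\cP$ consist of all densities on $\{0,1,2,\dots\}$, with unit masses $e_n$. Put
\[
\Phi(p)=\max\Big\{0,\ \sup_{n\ge2}\Big(n^2p_n-n^3\sum_{m=1}^{n-1}p_m\Big)\Big\}.
\]
The terms under the supremum either all vanish or tend to $-\infty$. The supremum is thus attained, and $\Phi$ is an entropy. The sequence $e_0+2^{-j}e_{2^j}$ converges boundedly to $e_0$, yet $\Phi$ takes the values $2^j$ along it.
\end{exmpl}

The norms in Definition~\ref{defn:lat} cannot be replaced by quasi-norms in the pointwise part of Theorem~\ref{thm:exist}.

\begin{exmpl}
On the same sample space, let $\cP$ consist of the densities with $\sum_n\sqrt{p_n}<\infty$. The function $\Phi(p)=-(\sum_{n\ge1}\sqrt{p_n})^2$ is sublinear. It has the mixture property by dominated convergence, and its slopes at $e_0$ are finite. Suppose that $\ell\le\Phi$ is linear. Testing on $e_1+\dots+e_n$ shows that the numbers $\ell(e_n)$ are unbounded below, so we can choose distinct $n_j$ with $\ell(e_{n_j})\le-4^j$. Since $\ell\le0$ on $\PP$, the element $p=\sum_j4^{-j}e_{n_j}$ satisfies $\ell(p)\le-J$ for every $J$, which is absurd.

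Thus finite slopes alone do not give even a linear minorant. In particular, the Hahn--Banach theorem for cones stated in the appendix of the arXiv version of \citet{O15} needs an extra hypothesis. We have used only the classical theorem.
\end{exmpl}

Finally, Theorem~\ref{thm:ae} needs some completeness assumption such as \eqref{eq:cube}.

\begin{exmpl}
Let $\PP$ be the strictly positive trigonometric polynomials on the circle, and let $\Phi(p)=\sum_{n\ge1}2^{-n}|p\cdot\cos nx|$. At every $q$, the space $\cO(q)=E$ has a trivial annihilator. Nevertheless, $\sum_n2^{-n}s_n\cos nx$ is a subgradient at $q$ whenever $s_n$ is the sign of $q\cdot\cos nx$ for $n\le\deg q$, and is arbitrary in $[-1,1]$ for larger $n$. Uniqueness therefore fails at every point.
\end{exmpl}

\end{document}
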